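# Stubborn learning and Kantian equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stubborn learner moves her action in the same direction while her payoff rises, and turns back when it falls. We study $n$ such learners in smooth, possibly asymmetric games with one-dimensional actions and positive externalities. Under a gross-substitutes condition and a boundary condition, with small steps and rare trembles, long-run play concentrates within a bounded number of steps of Roemer's Kantian equilibrium, which is Pareto efficient. Under curvature assumptions, any number of identical Cournot firms learn the cartel outcome. Consumers with interior, downward-sloping demands who adjust their contributions to a public good by a common percentage learn the Lindahl equilibrium.

## 1 Introduction

The paper identifies the solution concept that lies behind the *stubborn learning* rule of Laslier and Walliser (2015), also known as "win-continue, lose-reverse". A player who follows this rule:

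- changes her action by one small step in every period;
- notices only whether her own payoff went up or down;
- repeats the step in the first case and reverses it in the second.

Alone, such a player simply climbs a hill. In company, she tends to cooperate. Huck, Normann and Oechssler (2003, 2004, 2005) discovered this in Cournot and dilemma games. Laslier and Walliser describe the trajectories in three classes of 2×2 games, and find that collective optimality governs the motion away from the borders. As far as we know, convergence from arbitrary initial conditions has been proved only for two players. For larger groups it has been supported by simulations. Two questions remain: does the rule produce efficiency among many unequal players, and if so, which efficient point does it select?

We answer both for a class of games with positive externalities. The rule selects the *Kantian equilibrium* of Roemer (2010, 2015), the profile at which nobody would like all players to shift their actions together. This concept was proposed as a model of cooperative reasoning. Here it is reached by selfish players who need not know that they are in a game.

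Let $\varepsilon$ be the step, and let each player tremble with probability $\eta$. Theorem 1 assumes positive externalities, a gross-substitutes condition and a boundary condition. It shows that, for all small $\varepsilon$ and $\eta>0$ and from any initial state, the distance to the Kantian equilibrium $x^*$ satisfies

$$\lim_{t\to\infty}\Pr\big(|x(t)-x^*|>r\big)\le \eta^{\,cr/\varepsilon}\qquad\text{for all } r\ge C\varepsilon .$$

No relation between $\varepsilon$ and $\eta$ is required. Without trembles, $x^*$ is locally attracting, but global convergence can fail.

Three applications illustrate the result. The precise assumptions are given in Theorems 2 to 4.

In a Cournot market with convex costs and, for instance, concave inverse demand, any number of identical firms learn to maximize joint profit. This gives the $n$-firm form of the collusion result of Huck, Normann and Oechssler.

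In a public good economy with downward-sloping demands, consumers who use percentage steps learn the Lindahl equilibrium. They may differ in tastes and incomes. No prices are quoted and no messages are sent.

On a commons with concave output and strictly convex costs, unequal users who use percentage steps learn to maximize total surplus.

The efficiency of Kantian equilibria is due to Roemer. Their static relation to Lindahl equilibria is also known (Roemer and Silvestre 2021; see also Elliott and Golub 2019). Our contribution is the dynamics. Among related learning models, Marden, Young and Pao (2014) obtain efficiency in finite games with a rule designed for that purpose, which uses cardinal payoffs. Bharadwaj, Gujar and Narahari (2026) design an algorithm that learns Kantian equilibria of symmetric games, using a signal that tells whether all actions coincided. Light and Wang (2026) obtain conjectural-variations equilibria from experiments whose correlation is given exogenously. Nax and Perc (2015) study a related directional rule in a symmetric linear public good game. In the present paper the rule is ordinal, the trembles are independent, and the players come to move together by themselves.

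The results have limits. Players move simultaneously and observe their payoffs exactly; Izquierdo and Izquierdo (2015) find that collusion under this rule can be very sensitive to independent payoff shocks. Constants depend on the game, including the number of players. The waiting-time bound in Theorem 1 is polynomial in $1/\varepsilon$ when $\eta=\varepsilon$, but exponential when $\eta$ is fixed.

Section 2 defines the rule. Section 3 studies the evolution of the system, and Section 4 proves the general theorem. Sections 5 to 7 treat Cournot games, public good games, and commons and price games.

## 2 The learning rule

### 2.1 Framework: n-player games

There are $n\ge2$ players. Player $i$ chooses $x_i\in[a_i,b_i]$, where $a_i<b_i$. Her payoff $u_i$ is a $C^2$ function on $X=\prod_i[a_i,b_i]$. We write $\partial_j=\partial/\partial x_j$ and $\mathbf 1=(1,\dots,1)$, and we use the maximum norm $|\cdot|$.

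A profile $x^*$ is a *Kantian equilibrium* if $u_i(x^*)\ge u_i(x^*+\tau\mathbf 1)$ for every $i$ and every feasible $\tau$. The marginal payoff of a common shift is

$$K_i=\sum_j\partial_ju_i .$$

For two players, this is the quantity $U_i^+$ of Laslier and Walliser.

Actions are measured on the scale on which steps are equal. If $x_i$ is a quantity, we obtain Roemer's additive equilibrium. If $x_i$ is the logarithm of a quantity, steps are percentages and we obtain his multiplicative equilibrium.

### 2.2 Formal definition

Each player moves on a grid of mesh $\varepsilon$ in her interval. In period $t$ she chooses a direction $v_i(t)\in\{-1,+1\}$, and

$$x(t+1)=x(t)+\varepsilon d(t).$$

Here $d_i(t)=v_i(t)$, unless that step would leave $[a_i,b_i]$. In that case $d_i(t)=0$ and the player is *blocked*.

The initial values $x(0)$ and $v(0)$ are arbitrary. For $t\ge1$ the rule prescribes

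$$v_i(t)=S\big[u_i(x(t))-u_i(x(t-1))\big]\,v_i(t-1),$$

where $S$ is the sign function and $S[0]=\pm1$ is decided by a fair coin. With probability $\eta\le 1/2$ the player *trembles* and takes the opposite direction. All coins and trembles are independent. When $\eta=0$ and the grids contain the endpoints, this is the rule of Laslier and Walliser.

A period is *quiet* if nobody trembles in it. A move $d$ is *unanimous* if $d=\pm\mathbf 1$, and *split* otherwise.

The *state* at time $t$ is $(x(t-1),v(t-1))$. It determines $x(t)$ and $d(t-1)$, and it follows a finite Markov chain. If $\eta>0$, the state in which everybody is at her lowest grid point and heads down can be reached from every state, and it can repeat itself. Hence the law of the state converges to a unique stationary distribution $\mu$.

### 2.3 Payoff variations

Let $d=d(t-1)$, and suppose that $d_i\ne0$. In a quiet period, $v_i(t)$ is the sign of the following expression, whenever it is nonzero:

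$$\frac{d_i\,[u_i(x(t))-u_i(x(t-1))]}{\varepsilon}=K_i-\sum_{j\ne i}(1-d_id_j)\,\partial_ju_i+O(\varepsilon). \tag{1}$$

This is Taylor's formula, with derivatives evaluated at $x(t)$.

After a unanimous move the sum vanishes, so each player responds to $K_i$. After a split move, positive externalities make the sum positive, which pushes players downward. The first effect makes the players Kantian. The second brings them back into step.

A first consequence is that, with strictly positive externalities, only the zeros of $K=(K_1,\dots,K_n)$ can be stable interior points.

**Proposition 1.** *Let $x^\circ$ be an interior profile with $K(x^\circ)\neq0$ and $\partial_ju_i(x^\circ)>0$ for all $j\ne i$. Then $x^\circ$ has a neighborhood $U$ such that, for $\eta=0$ and small $\varepsilon$, every trajectory starting in $U$ with $v(0)=\mathbf 1$ leaves $U$ within $O(1/\varepsilon)$ periods.*

**Proof.** Apply (1) in a small neighborhood $U$. If some $K_i(x^\circ)<0$, player $i$ moves down in every period after the first. If all $K_i(x^\circ)>0$, everybody keeps moving up.

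Otherwise the players form two nonempty groups, $I_0=\{i:K_i(x^\circ)=0\}$ and $I_+=\{i:K_i(x^\circ)>0\}$. After a unanimous move, all of $I_+$ moves up. After a split move, all of $I_0$ moves down. So $\sum_{i\in I_0,\,j\in I_+}(x_j-x_i)$ rises by at least $2\varepsilon$ at each split move, and unanimous moves leave it unchanged. There are therefore $O(1/\varepsilon)$ split moves in $U$. A move $-\mathbf 1$ can only follow a split move, so there are $O(1/\varepsilon)$ of these. As $U$ is bounded, the same bound holds for the moves $+\mathbf 1$. **QED**

## 3 System evolution

### 3.1 Potential attractors

We use three hypotheses.

**(H1) Positive externalities.** $\partial_ju_i\ge0$ for $j\ne i$.

Negative externalities are covered by reversing the axes.

**(H2) Gross substitutes.** One can write $K_i=\lambda_i\,(D_i-A)$ on $X$, where $\lambda_i$ is continuous and positive, and $A,D_1,\dots,D_n$ are $C^2$ functions with

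$$\partial_jA>0\ \text{ for all } j,\qquad \sum_j\partial_jD_i=0,\qquad \partial_jD_i>0\ \text{ for } j\ne i .$$

The function $A$ measures the general level of effort. The *demand* $D_i(x)$ is the level that player $i$ would choose if everybody had to move together from $x$. It is constant along lines parallel to $\mathbf 1$. The last inequality says that she demands more when somebody else carries more of the burden.

Call a profile $x$ *regular* if, for every $i$:

- $x_i=a_i$ implies $K_i(x)>0$, and $x_i=b_i$ implies $K_i(x)<0$;
- $K_i(x)=0$ implies $\partial_ju_i(x)>0$ for all $j\ne i$.

**(H3) Regularity.** Every profile is regular.

Hypothesis (H3) fails in Cournot games with large capacities. So, *throughout Section 3, we assume only (H1), (H2), and the existence of a regular interior profile $x^*$ with $K(x^*)=0$.* Constants depend only on the game, unless stated otherwise.

Define the excess demands, the lowest demand and the lowest excess demand by

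$$e_i=D_i-A,\qquad V=\min_iD_i,\qquad m=\min_ie_i=V-A .$$

Put $V^*=A(x^*)$, so that $D_i(x^*)=V^*$ for all $i$. Let $\gamma>0$ be a lower bound for all $\partial_jA$ and all $\partial_jD_i$ with $j\ne i$.

**Proposition 2.** *For all $x\in X$ we have $V(x)\le V^*$ and*

$$\gamma\,|x-x^*|\le 2\,(V^*-V(x))+|m(x)|\le5\max_i|e_i(x)| . \tag{2}$$

*The profile $x^*$ is the unique interior Kantian equilibrium, and it is Pareto efficient.*

**Proof.** The first step is the usual gross-substitutes comparison. Let $y=x-x^*$ and $\omega=\max_j y_j-\min_j y_j$. By (H2),

$$D_i(x)-V^*=\int_0^1\sum_{j\ne i}\partial_jD_i(x^*+\sigma y)\,(y_j-y_i)\,d\sigma . \tag{3}$$

This is at most $-\gamma\omega$ when $y_i$ is maximal, and nonnegative when $y_i$ is minimal. Hence

$$\gamma\omega\le V^*-V\le\max_iD_i-\min_iD_i\le2\max_i|e_i| .$$

Moreover, $A(x)-V^*$ is a linear combination of the $y_j$ with coefficients at least $\gamma$. So some weighted mean of the $y_j$ has absolute value at most $|A-V^*|/\gamma$. This gives $\gamma|y|\le\gamma\omega+|m|+V^*-V$, and (2) follows.

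At $x^*+\tau\mathbf 1$, each $K_i$ has the sign of $-\tau$, so $x^*$ is Kantian. Any interior Kantian equilibrium has $K=0$, and equals $x^*$ by (2).

For efficiency we adapt Roemer's argument to bounded actions. Let $x\ne x^*$ and $\tau=y_i=\max_jy_j$. We show that $u_i(x)<u_i(x^*)$. If $\tau=0$, this follows from (H1) and the regularity of $x^*$.

Otherwise put $z_j(\sigma)=\min(x_j^*+\sigma,b_j)$ for $\sigma$ between $0$ and $\tau$. This path lies in $X$, and $u_i(x)\le u_i(z(\tau))$ by (H1). If $\tau<0$, the derivative of $u_i(z(\sigma))$ is $K_i>0$. If $\tau>0$, then (3) gives $D_i\le V^*<A$ along the path, so the derivative is at most $K_i<0$ by (H1). In both cases $u_i(z(\tau))<u_i(x^*)$. **QED**

### 3.2 Evolution of the directions

Put $h=H\varepsilon$. The constant $H\ge\max(1,\gamma)$ is fixed so large that $\lambda_ih$ exceeds the error term in (1) everywhere, and that no move changes $m$ by more than $h$.

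**Proposition 3.** *Let $R$ be a compact set of regular profiles. There is $\kappa=\kappa(R)>0$ such that the following holds for small $\varepsilon$, whenever $x(t)\in R$ and period $t$ is quiet. Write $e_i=e_i(x(t))$.*

*(a) If $d(t-1)$ is unanimous, then $e_i>h$ implies $v_i(t)=+1$, and $e_i<-h$ implies $v_i(t)=-1$.*

*(b) If $d(t-1)$ is split, $d_i(t-1)\ne0$ and $e_i\le3\kappa$, then $v_i(t)=-1$.*

*(c) At any profile of $R$, a player within $\varepsilon$ of $a_i$ has $e_i>3\kappa$, and a player within $\varepsilon$ of $b_i$ has $e_i<-3\kappa$.*

**Proof.** Part (a) follows from (1) and the choice of $H$.

In (b), some $j\ne i$ has $1-d_id_j\ge1$. By (H1), expression (1) is at most $K_i-\min_{j\ne i}\partial_ju_i+O(\varepsilon)$. The continuous function $K_i-\min_{j\ne i}\partial_ju_i$ is negative on $R\cap\{e_i\le0\}$, by (H1) and regularity. By compactness, it is bounded above by a negative constant on $R\cap\{e_i\le3\kappa\}$ when $\kappa$ is small.

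For (c), the compact set $R\cap\{e_i\le0\}$ does not meet the face $x_i=a_i$. For small $\kappa$, the set $R\cap\{e_i\le3\kappa\}$ is therefore at a positive distance from that face. The face $x_i=b_i$ is treated in the same way. **QED**

We make no prediction about a player with $|e_i|\le h$ after a unanimous move. The arguments below allow her to go either way.

### 3.3 Evolution of the lowest demand

Unanimous moves leave $V$ unchanged. Split moves tend to raise it, because the players with low demands reduce their share of the burden. This can fail when several demands are nearly tied, so we replace $V$ by a smoothed minimum with suitable weights.

By (H2), the matrix $J(x)=(\partial_jD_i(x))_{i,j}$ has positive off-diagonal entries and zero row sums. It is the generator of an irreducible Markov chain. Let $\pi(x)$ be its stationary probability vector, so that $\pi J=0$. This vector is positive and is a $C^1$ function of $x$. Like the demands and $J$, it is constant along lines parallel to $\mathbf 1$.

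Put $s=Lh$, with $L$ to be chosen, and define

$$W(x)=-s\log\sum_i\pi_i(x)\exp(-D_i(x)/s).$$

Then $V\le W\le V+O(s)$, and unanimous moves leave $W$ exactly unchanged. Let $f>0$ be a lower bound for $\pi_i\,\partial_jD_i$ over $X$ and $j\ne i$.

**Proposition 4.** *There is a constant $L>8$ with the following property. Fix $\kappa>0$ and let $\varepsilon$ be small. A split move $d$ from $x$ raises $W$ by at least $f\varepsilon/4$ in each of two cases.*

*Case A. Every player moves. Those who move up have $e_i\ge-h$, those who move down have $e_i\le h$, and $\max_iD_i-\min_iD_i\ge s$.*

*Case B. Every player with $D_i\le V+\kappa$ moves down.*

**Proof.** At $x$, put

$$w_i=\exp\big(-(D_i-V)/s\big),\qquad p_i=\frac{\pi_iw_i}{\sum_k\pi_kw_k},\qquad \zeta_i=\pi_i\sum_{j\ne i}\partial_jD_i\,(d_j-d_i).$$

The $\zeta_i$ are bounded, and $\sum_i\zeta_i=\pi Jd=0$. This identity is the reason for the weights $\pi$.

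Let $\Delta$ denote the change caused by the move. Then

$$\Delta W=-s\log\sum_ip_i\exp(\xi_i),\qquad \xi_i=\Delta\log\pi_i-\Delta D_i/s .$$

Since $\log\sum_ip_i\exp(\xi_i)=\sum_ip_i\xi_i+O(\max_i\xi_i^2)$, we get

$$\Delta W=\varepsilon\,\frac{\sum_iw_i\zeta_i}{\sum_i\pi_iw_i}+O(\varepsilon/L+L\varepsilon^2), \tag{4}$$

where the implied constant does not depend on $L$. The denominator lies in $(0,1]$.

*Case A.* We have $\zeta_i\ge2f$ for players who move down, and $\zeta_i\le-2f$ for players who move up. Let $\bar w$ be the smallest $w_k$ among those who move down. If $i$ moves up and $k$ moves down, then $D_i\ge D_k-2h$. Hence $w_i\le\bar w+2/L$ for every $i$ who moves up. It follows that each term on the right of

$$\sum_iw_i\zeta_i=\sum_i(w_i-\bar w)\,\zeta_i$$

is at least $-O(1/L)$.

The largest $w_i$ is $1$, and the smallest is at most $\exp(-1)<1/2$. So some player has $|w_i-\bar w|\ge1/4$. Since $2/L<1/4$, her term is positive, and it is at least $f/2$. Thus $\sum_iw_i\zeta_i\ge f/2-O(1/L)$.

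*Case B.* The players with $D_i\le V+\kappa$ have $\zeta_i\ge0$. A player with $D_i=V$ has $w_i=1$ and $\zeta_i\ge f$, because the move is split. The other players have $w_i\le\exp(-\kappa/s)$. Thus $\sum_iw_i\zeta_i\ge f-O(\exp(-\kappa/s))$.

In (4), choose first $L$ large, independently of $\kappa$, and then $\varepsilon$ small. **QED**

From now on $L$ is fixed, so $s=O(\varepsilon)$.

### 3.4 Evolution in a quiet period

Define the target set

$$\Omega=\{x\in X:\ \max_i|e_i(x)|<s+h\}.$$

By (2), it lies within $O(\varepsilon)$ of $x^*$. Define also the following function of the state:

$$\Phi_t=\frac{16H}{f}\,\big(V^*-W(x(t))\big)+\big|m(x(t))+2h\big|+2h\,\chi_t ,$$

where $\chi_t=1$ if $d(t-1)$ is split and $\chi_t=0$ otherwise.

The functions $V$ and $m$ are Lipschitz, and $W=V+O(\varepsilon)$. Together with (2), this gives a constant $B$ such that, with or without trembles,

$$B^{-1}|x(t)-x^*|-B\varepsilon\le\Phi_t\le B\,(|x(t)-x^*|+\varepsilon), \tag{5}$$

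$$|\Phi_{t+1}-\Phi_t|\le B\varepsilon,\qquad\text{and}\qquad \Phi_{t+1}\le B\varepsilon\ \text{ if } x(t)\in\Omega . \tag{6}$$

Note that $\Omega$, $\Phi$ and $B$ do not depend on the set $R$.

**Proposition 5.** *Let $R$ and $\kappa$ be as in Proposition 3, and let $\varepsilon$ be small. Suppose that $x(t)\in R\setminus\Omega$, that period $t$ is quiet, and that nobody was blocked at her upper bound in period $t-1$. Suppose also that $d(t-1)$ is unanimous or that $m(x(t))\le2\kappa$. Then*

$$\Phi_{t+1}\le\Phi_t-\gamma\varepsilon .$$

*Moreover $W$ does not decrease, and nobody is blocked at her upper bound in period $t$.*

**Proof.** Whenever Proposition 4 applies, the first term of $\Phi$ falls by at least $4h$. The other two together rise by at most $3h$. So $\Phi$ falls by at least $h\ge\gamma\varepsilon$.

*Case 1: $d(t-1)$ is unanimous.* By Proposition 3(a) and (c), nobody is blocked in period $t$. Those who move up have $e_i\ge-h$, and those who move down have $e_i\le h$.

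*Subcase 1a: $d(t)=\mathbf 1$.* Then $m+2h\ge h$. The move lowers $m$ by an amount between $\gamma\varepsilon$ and $h$. So the second term of $\Phi$ falls by at least $\gamma\varepsilon$, and the others are unchanged.

*Subcase 1b: $d(t)=-\mathbf 1$.* All $e_i$ are at most $h$ and $x(t)\notin\Omega$, so $m\le-s-h$. Then $m+2h\le-h$. The move raises $m$ by an amount between $\gamma\varepsilon$ and $h$, and we conclude as before.

*Subcase 1c: $d(t)$ is split.* Some excess demand is at least $-h$, some is at most $h$, and some has absolute value at least $s+h$. Hence $\max_iD_i-\min_iD_i\ge s$, and Case A of Proposition 4 applies.

*Case 2: $d(t-1)$ is split and $m\le2\kappa$.* Consider a player with $e_i\le3\kappa$. By Proposition 3(c), she is more than $\varepsilon$ above $a_i$. So she was not blocked at either bound in period $t-1$, and by Proposition 3(b) she now moves down. This applies to every player with $D_i\le V+\kappa$. It also applies to every player within $\varepsilon$ of her upper bound, so nobody is blocked there.

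If $d(t)$ is split, Case B of Proposition 4 applies. Otherwise $d(t)=-\mathbf 1$. Then $W$ is unchanged, the second term of $\Phi$ rises by at most $h$, and the third falls by $2h$. **QED**

Let us apply this with $R$ a small closed ball around $x^*$, interior to $X$, on which all externalities are strictly positive. By (5), there is a constant $\rho>0$ such that, for small $\varepsilon$, the inequality $\Phi_t\le\rho$ implies $x(t)\in R$ and $m(x(t))\le2\kappa(R)$. Nobody can have been blocked in period $t-1$. Therefore

$$\Phi_t\le\rho,\quad x(t)\notin\Omega,\quad t\text{ quiet}\quad\Longrightarrow\quad\Phi_{t+1}\le\Phi_t-\gamma\varepsilon . \tag{7}$$

### 3.5 Evolution from a distant point

Proposition 5 leaves out the situation in which everybody would like a much higher level of effort but the players are out of step. Some may then ride free on the others for a long time. We show that a bounded number of trembles is enough to deal with this, however small the step.

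**Proposition 6.** *Let $\ell<\ell'$, and suppose that all profiles with $V\ge\ell$ are regular. There are a constant $N$, which may depend on $\ell$, and a time $T=O(1/\varepsilon)$ such that the following holds for small $\varepsilon$. From any state with $V(x(t))\ge\ell'$, the system visits $\Omega$ within $T$ periods with probability at least $\eta^N(1-\eta)^{nT}$.*

**Proof.** Let $R=\{V\ge\ell\}$ and $\kappa=\kappa(R)$. Consider the following scenario, which stops when $\Omega$ is reached.

- In the first period, all players head down. Thus nobody is blocked at her upper bound.
- In a later period, if the previous move was split and $m>2\kappa$, all players head up. Call this a *reset*.
- Every other period is quiet.

At a reset in $R$, Proposition 3(c) shows that nobody is blocked. The move is $+\mathbf 1$, it leaves $W$ unchanged, and it lowers $\Phi$ by at least $\gamma\varepsilon$. In the quiet periods, Proposition 5 applies as long as the profile is in $R$.

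By induction, $W$ never decreases after the first period. Hence $V\ge\ell'-O(\varepsilon)\ge\ell$, and the profile does stay in $R$. So $\Phi$ falls by at least $\gamma\varepsilon$ in every period after the first. Since $\Phi$ is bounded, $\Omega$ is reached within $T=O(1/\varepsilon)$ periods.

After a reset, Proposition 3(a) keeps the move equal to $+\mathbf 1$ as long as $m>h$. Now $m$ starts above $2\kappa$ and falls by at most $h$ per period. Resets are therefore at least $\kappa/h$ periods apart. Their number is at most $1+Th/\kappa$, which is bounded by an integer $N_0$ independent of $\varepsilon$.

Given the past, any prescribed vector of directions has probability at least $\eta^n$, and a period is quiet with probability $(1-\eta)^n$. The bounds $T$ and $N_0$ hold however the coins fall. So the scenario has probability at least $\eta^{n(N_0+1)}(1-\eta)^{nT}$. **QED**

### 3.6 Evolution in the long run

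Leaving a fixed neighborhood of $x^*$ takes a number of trembles of order $1/\varepsilon$. It is therefore enough that coming back be cheaper. This is the idea of the radius and coradius of Ellison (2000). We need a version that is uniform in $\varepsilon$.

Let $T^*$ be the maximum, over all states, of the expected time needed to visit $\Omega$.

**Proposition 7.** *Suppose that, for every $\delta>0$, we have $T^*\le\eta^{-\delta/\varepsilon}$ for all sufficiently small $\varepsilon$ and $\eta>0$. Then there are constants $c,C>0$ such that, for all sufficiently small $\varepsilon$ and $\eta>0$,*

$$\mu\big(|x-x^*|>r\big)\le\eta^{\,cr/\varepsilon}\qquad\text{for all } r\ge C\varepsilon .$$

**Proof.** Put $Y_t=\eta^{-\Phi_t/(2B\varepsilon)}$. Suppose that $\Phi_t\le\rho$ and $x(t)\notin\Omega$. A tremble occurs with probability at most $n\eta$. By (6) and (7), for small $\eta$,

$$\mathbb E[Y_{t+1}\mid\text{state at } t]\le\big(\eta^{\gamma/(2B)}+n\eta^{1/2}\big)Y_t\le Y_t/2 .$$

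Start the chain in a state whose current profile is in $\Omega$, and call this time $0$. Then $Y_1\le\eta^{-1/2}$ by (6). Let $\tau$ be the first $t\ge1$ at which $x(t)\in\Omega$ or $\Phi_t>\rho$. The preceding inequality gives

$$\mathbb E\sum_{t=1}^{\tau}Y_t\le2\eta^{-1/2}.$$

So the expected number of times $t\in[1,\tau]$ with $\Phi_t>y$ is at most $2\eta^{-1/2}\eta^{y/(2B\varepsilon)}$. In particular, $\Phi_\tau>\rho$ has probability at most $2\eta^{-1/2}\eta^{\rho/(2B\varepsilon)}$. In that event, the return to $\Omega$ takes at most $T^*$ further periods on average.

The stationary probability of a set of states is at most the largest expected number of visits to it during one excursion from $\Omega$. Hence

$$\mu(\Phi>y)\le2\eta^{-1/2}\big(\eta^{y/(2B\varepsilon)}+T^*\eta^{\rho/(2B\varepsilon)}\big).$$

Take $\delta=\rho/(4B)$. If $r\ge2B^2\varepsilon$, then $|x-x^*|>r$ implies $\Phi>r/(2B)$, by (5). We may assume that $r$ is at most the diameter of $X$. For some constant $c>0$ we then obtain

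$$\mu\big(|x-x^*|>r\big)\le4\eta^{-1/2}\,\eta^{\,2cr/\varepsilon}.$$

This is at most $\eta^{cr/\varepsilon}$ when $cr\ge\varepsilon$ and $\eta\le1/16$. **QED**

## 4 Convergence results

**Theorem 1.** *Assume (H1), (H2) and (H3). The game has a unique interior Kantian equilibrium $x^*$, and it is Pareto efficient. There are positive constants $c,C,\varepsilon_0,\eta_0$, depending only on the game, such that the following holds for all $\varepsilon\le\varepsilon_0$.*

*(i) Let $\eta=0$ and $|x(0)-x^*|\le c$. Whatever the initial directions, $|x(t)-x^*|\le C(|x(0)-x^*|+\varepsilon)$ for all $t$, and $|x(t)-x^*|\le C\varepsilon$ for all $t\ge C/\varepsilon$.*

*(ii) Let $0<\eta\le\eta_0$. From every initial state,*

$$\lim_{t\to\infty}\Pr\big(|x(t)-x^*|>r\big)\le\eta^{\,cr/\varepsilon}\qquad\text{for all } r\ge C\varepsilon .$$

*(iii) Let $0<\eta\le\eta_0$. From every initial state, the expected time needed to come within $C\varepsilon$ of $x^*$ is at most $C\varepsilon^{-1}\eta^{-C}\exp(C\eta/\varepsilon)$.*

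**Proof.** By (H3), $K_i$ has strictly opposite signs on the faces $x_i=a_i$ and $x_i=b_i$. The Poincaré–Miranda theorem states that such a continuous map $K$ has a zero $x^*$. This zero is interior and regular, so Section 3 applies. Uniqueness and efficiency come from Proposition 2.

(i) For small $c$ and $\varepsilon$, (5) gives $\Phi_1\le\rho$. By (6), (7) and induction,

$$\Phi_{t+1}\le\max(\Phi_t-\gamma\varepsilon,\ B\varepsilon)\qquad\text{for all } t\ge1 .$$

Both claims follow from (5). This part uses only the assumptions of Section 3.

(iii) Apply Proposition 6 with $\ell'=\min_XV$. Repeating the attempt every $T$ periods gives

$$T^*\le T\eta^{-N}(1-\eta)^{-nT}\le T\eta^{-N}\exp(2n\eta T).$$

(ii) For any $\delta>0$, this bound is at most $\eta^{-\delta/\varepsilon}$ once $\varepsilon$ and $\eta$ are small. Proposition 7 applies. **QED**

In particular, all stochastically stable profiles lie within $C\varepsilon$ of $x^*$. The stationary law of the profile also converges to the point mass at $x^*$ when $\varepsilon\to0$ and $\eta\in(0,\eta_0]$ stays fixed.

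**Remark 1.** *Trembles are needed for the global statements.* Take two firms with outputs $q_i\in[0,2]$, price $3-q_1-q_2$ and costs $q_i^2/2$. With $x_i=-q_i$ we have $K_i=4q_i+q_j-3$. The three hypotheses hold, with $\lambda_i=5$ and $A=-(q_1+q_2)/2$, and the Kantian outputs are $3/5$.

Start at $(1,1)$ with opposite directions and $\eta=0$. The price stays equal to $1$, and at that price each profit peaks at $q_i=1$. The system cycles forever through $(1,1)$, $(1+\varepsilon,1-\varepsilon)$, $(1,1)$ and $(1-\varepsilon,1+\varepsilon)$.

## 5 Cournot games

### 5.1 Potential attractors

Firm $i$ chooses an output $q_i\in[0,\bar q]$, which is a multiple of $\varepsilon$. It earns $q_iP(Q)-c_i(q_i)$, where $Q=\sum_jq_j$. We assume the following.

- $P$ is $C^3$, with $P'<0$ on $[0,n\bar q]$.
- The costs are $C^3$ and convex on $[0,\infty)$, with a common initial marginal cost $c_i'(0)=p_0$.
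- $P(Q_0)=p_0$ for some $Q_0\in(0,\bar q]$.
- $(P-p_0)P''<2(P')^2$ on $[0,Q_0]$.

The last condition holds if $P$ is concave. It also holds if $P$ is positive and log-concave and $p_0\ge0$.

Put $x_i=-q_i$. Then $\partial_ju_i=-q_iP'(Q)\ge0$ for $j\ne i$, so (H1) holds, and

$$K_i=c_i'(q_i)-nq_iP'(Q)-P(Q). \tag{8}$$

Hypothesis (H3) fails, because an inactive firm does not wish to expand when $Q\ge Q_0$.

### 5.2 Convergence result

**Theorem 2.** *Under these assumptions, for every $n\ge2$, there is a unique interior profile $q^*$ at which all the expressions (8) vanish. It is Pareto efficient for the firms, and conclusions (i) and (ii) of Theorem 1 hold for it. If the firms are identical, $q^*$ is the symmetric profile that maximizes joint profit.*

**Proof.** *Step 1: the equilibrium.* Extend $c_i$ to a $C^3$ function on $\mathbb R$ with $c_i''\ge-\frac12\min|P'|$. For fixed $Q$, expression (8) then has a derivative in $q_i$ bounded below by a positive constant. It has a unique root $\varphi_i(Q)$, which is $C^2$ and has the sign of $Q_0-Q$. Moreover

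$$\varphi_i'=\frac{P'+n\varphi_iP''}{c_i''(\varphi_i)-nP'} .$$

On $[0,Q_0]$ we have $0\le n\varphi_i|P'|=P-c_i'(\varphi_i)\le P-p_0$. The curvature assumption gives $n\varphi_iP''<2|P'|$, and therefore $\varphi_i'<1/n$.

So $\sum_i\varphi_i(Q)-Q$ decreases strictly on $[0,Q_0]$, from a positive to a negative value. Its zero $Q^*$ gives the unique interior solution $q_i^*=\varphi_i(Q^*)$. This profile is regular, since all outputs are positive.

With identical firms, equal outputs minimize total cost. The derivative of $QP(Q)-nc_i(Q/n)$ has the sign of $\varphi_i(Q)-Q/n$. Hence $q^*$ maximizes joint profit.

*Step 2: hypothesis (H2).* Since $\varphi_i'(Q_0)<0$, we can choose a $C^2$ function $\psi_i$ on $\mathbb R$ with three properties:

- it agrees with $\varphi_i$ on $[0,Q_0]$ and slightly beyond $Q_0$;
- it is negative on $(Q_0,\infty)$;
- $\sup\psi_i'<1/n$.

Then $K_i$ is a continuous positive multiple of $q_i-\psi_i(Q)$. Indeed, it is such a multiple of $q_i-\varphi_i(Q)$, and both differences are positive when $Q>Q_0$.

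The map $Q\mapsto Q/n-\psi_i(Q)$ is an increasing $C^2$ diffeomorphism of $\mathbb R$. Let $F_i$ be its inverse. Then $q_i-\psi_i(Q)$ is a continuous positive multiple of $Q-F_i(Q/n-q_i)$. Thus (H2) holds with

$$A=-Q,\qquad D_i=-F_i(Q/n-q_i).$$

Section 3 now applies, which gives efficiency and conclusion (i).

*Step 3: the regular region.* If $q_i=\bar q$, then $Q\ge Q_0$ and $K_i>0$. If $q_i=0$, then $K_i=p_0-P(Q)$. So a profile is irregular only if some $q_i=0$ and $Q\ge Q_0$. In that case $V\le-F_i(Q_0/n)=-Q_0$.

Fix $\sigma\in(0,Q_0)$. Every profile with $Q\le Q_0-\sigma$ satisfies

$$V\ge\ell':=-\max_iF_i\big((Q_0-\sigma)/n\big)>-Q_0 .$$

Proposition 6 applies from these profiles, with any $\ell\in(-Q_0,\ell')$.

*Step 4: reaching that region.* From any state, consider the scenario in which all firms head towards lower output until $Q\le Q_0-\sigma$. Total output falls by at least $\varepsilon$ per period, so this takes $O(1/\varepsilon)$ periods.

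Suppose such a move is made from a total output $Q>Q_0$. An active firm gains at least $\varepsilon(p_0-P(Q))>0$, so the rule tells it to continue. An inactive firm is blocked, its profit is unchanged, and it tosses a coin. All firms therefore keep their direction with probability at least $2^{-n}$.

This covers all but at most $\sigma/\varepsilon+2$ periods of the scenario. Each of the remaining periods has probability at least $\eta^n$. Combining with Proposition 6, we get

$$T^*\le \frac{C'}{\varepsilon}\,2^{C'/\varepsilon}\,\eta^{-n\sigma/\varepsilon-N'},$$

where $C'$ and $N'$ may depend on $\sigma$ but not on $\varepsilon$ or $\eta$.

Given $\delta>0$, take $\sigma\le\delta/(2n)$. The bound is then at most $\eta^{-\delta/\varepsilon}$ for small $\varepsilon$ and $\eta$. Proposition 7 gives (ii). **QED**

## 6 Public good games

### 6.1 Potential attractors

Consumer $i$ has income $y_i>0$ and contributes $g_i$ to a public good $G=\sum_jg_j$. Her utility is $U_i(y_i-g_i,G)$. The function $U_i$ is $C^3$ on $(0,\infty)^2$, with positive first derivatives $U_{i,1},U_{i,2}$ and a negative definite Hessian.

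For a cost share $\theta\in(0,1]$, her demand $G_i(\theta)$ maximizes $U_i(y_i-\theta G,G)$. We assume that this maximum is attained in $(0,y_i/\theta)$, and that $G_i'(\theta)<0$. Logarithmic Cobb–Douglas utilities are an example.

A *Lindahl equilibrium* (Lindahl 1919) consists of positive shares $\theta_i$ with sum one, and a level $G$, such that $G_i(\theta_i)=G$ for all $i$. Contributions are then $g_i=\theta_iG$. Since demands are strictly decreasing, there is at most one such equilibrium.

The consumers use percentage steps: they multiply $g_i$ by $\exp(\pm\varepsilon)$, within the interval $[\underline g,\ y_i-\underline g]$. Thus $x_i=\log g_i$.

### 6.2 Convergence result

**Theorem 3.** *Under these assumptions, fix $\underline g>0$ small enough. Then all the conclusions of Theorem 1 hold, and $x^*$ is the profile of (log) contributions of the Lindahl equilibrium.*

**Proof.** For $j\ne i$ we have $\partial_ju_i=g_jU_{i,2}>0$. Put $\theta_i=g_i/G$. Then

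$$K_i=G\,U_{i,2}-g_iU_{i,1}=G\,(U_{i,2}-\theta_iU_{i,1}).$$

The last factor is the derivative of $U_i(y_i-\theta_iG,G)$ in $G$ at a fixed share. The second derivative is negative. So $K_i$ is a continuous positive multiple of $G_i(\theta_i)-G$, and $G_i$ is $C^2$ by the implicit function theorem.

Take $A=G$ and $D_i=G_i(\theta_i)$. A common shift of $x$ leaves the shares unchanged, and $\partial_jD_i=-\theta_i\theta_jG_i'(\theta_i)>0$ for $j\ne i$. This proves (H2).

It remains to check the boundary conditions. Let $Y=\sum_jy_j$ and $\underline g<\min_iy_i/2$.

If $g_i=y_i-\underline g$, then $\theta_i\in[y_i/(2Y),1]$. On this interval, the continuous function $\theta G_i(\theta)$ has a maximum smaller than $y_i$. For small $\underline g$ we get $\theta_iG_i(\theta_i)<g_i=\theta_iG$, so $K_i<0$.

If $g_i=\underline g$ and $G<G_i(1)$, then $G<G_i(\theta_i)$, so $K_i>0$. If $g_i=\underline g$ and $G\ge G_i(1)$, the arguments of $U_i$ lie in the compact set $[y_i/2,y_i]\times[G_i(1),Y]$. Then $K_i=G\,U_{i,2}-\underline g\,U_{i,1}>0$ for small $\underline g$.

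Theorem 1 applies, and the equations $K_i=0$ are the Lindahl conditions. **QED**

The proof also shows what the consumers are doing without knowing it. A unanimous move changes the quantity at fixed cost shares, and each consumer's response reveals whether she wants more or less at her share. When the answers differ, the next move lowers the shares of those who want less. This is Lindahl's adjustment of personalized prices, carried out without an auctioneer.

## 7 Commons and price games

### 7.1 Potential attractors

In a *commons game*, user $i$ supplies an input $q_i\in[\underline q,\bar q]$ and earns

$$\frac{q_i}{Q}\,F(Q)-c_i(q_i),\qquad Q=\sum_jq_j .$$

All functions are $C^3$ on $(0,\infty)$. We assume $F(0^+)=0$ and $F'>0>F''$, as well as $c_i''>0$, $c_i'(0^+)=0$ and $c_i'(\infty)=\infty$. The users take percentage steps. The game can also be read as an asymmetric Cournot market with industry revenue $F$.

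In a *price game*, firm $i$ sets a markup $p_i\in[0,\bar p]$ and earns

$$p_i\Big(\alpha_i-\beta_ip_i+\sum_{j\ne i}\beta_{ij}p_j\Big).$$

We assume $\alpha_i>0$, $\beta_{ij}>0$ and $\bar\beta_i:=\beta_i-\sum_{j\ne i}\beta_{ij}>0$. The firms take equal steps. Here the externalities need not pass through a single aggregate.

### 7.2 Convergence results

**Theorem 4.** *(a) In a commons game, fix $\bar q$ large enough and then $\underline q>0$ small enough. The conclusions of Theorem 1 hold, and the limit maximizes the total surplus $F(Q)-\sum_ic_i(q_i)$.*

*(b) In a price game with $\bar p>\max_i\alpha_i/(2\bar\beta_i)$, the conclusions of Theorem 1 hold. In particular, the limit is Pareto efficient for the firms.*

**Proof.** (a) Put $x_i=-\log q_i$. Externalities are strictly positive, since $F(Q)/Q$ has a negative derivative. We have

$$K_i=q_i\big(c_i'(q_i)-F'(Q)\big).$$

Let $Q_i(\theta)$ be the unique solution of $c_i'(\theta Q)=F'(Q)$. It is $C^2$, with $Q_i'<0$. Then (H2) holds with $A=-Q$ and $D_i=-Q_i(q_i/Q)$.

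Hypothesis (H3) holds once $c_i'(\bar q)>F'(\bar q)$ and $c_i'(\underline q)<F'(n\bar q)$ for all $i$. The equations $K_i=0$ are the first-order conditions for the strictly concave surplus.

(b) Put $x_i=p_i$. We have

$$K_i=\alpha_i-(\beta_i+\bar\beta_i)\,p_i+\sum_{j\ne i}\beta_{ij}p_j,\qquad \sum_j\partial_jK_i=-2\bar\beta_i .$$

So (H2) holds with $A=\frac1n\sum_jp_j$ and $D_i=A+K_i/(2\bar\beta_i)$.

At $p_i=0$ we have $K_i\ge\alpha_i>0$. At $p_i=\bar p$ we have $K_i\le\alpha_i-2\bar\beta_i\bar p<0$. Finally, $\partial_ju_i=\beta_{ij}p_i$ is nonnegative, and it is positive wherever $K_i=0$. Thus (H1) and (H3) hold. **QED**
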